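# The Exact Range of a Spectral Goodness-of-Fit Test for Latent Class Models with Ordinal Categorical Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent class models describe the responses of $N$ subjects to $J$ ordinal items by $K$ response profiles. Qing (2026) estimates $K$ from the largest singular value of a normalized residual matrix. That paper proves consistency when $K^3\lesssim J$ and $JK\log(JK)=o(N)$, and asks whether its growth conditions can be relaxed. We determine how far they can be. Over all under-fitted partitions, the worst-case signal in the residual matrix has order $\rho=\max\{1/K,\,J/K^2,\,J/N\}$, against a noise level $\sqrt{J/N}$. The one exception is binary data with fewer items than classes, where the signal can vanish. Under the null hypothesis, the upper bound of the statistic tends to zero if and only if $JK^2=o(N^3)$, and a rescaling of the residuals removes this restriction. These results give the phase diagram of the procedure for polynomially growing $J$ and $K$. It allows nearly $N$ classes instead of $N^{1/4}$. It is also non-monotone: for polytomous responses and $N^{1/3}\ll K\ll N^{1/2}$, adding items first destroys the guarantee and then restores it.

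**Keywords:** Ordinal categorical data; latent class model; goodness-of-fit; under-fitting; phase transition

## 1. Introduction

Questionnaires and tests often record each answer as one of the ordered values $0,1,\dots,M$. The data are called binary when $M=1$ and polytomous when $M\ge2$. Genotypes have the same form, with $M=2$ and usually far more columns than rows (Patterson et al., 2006). The latent class model (Goodman, 1974) explains such a matrix by dividing the subjects into $K$ homogeneous classes. Its users must first decide what $K$ is.

Qing (2026) proposed the following rule, called GoF-LCM. Cluster the subjects into $K_0$ groups, form the Pearson residuals, and compare their scaled spectral norm with $1+\sqrt{J/N}$. Stop at the first $K_0$ for which the difference $T_{K_0}$ is small. A strength of the theory is that it asks nothing of the clustering method when $K_0<K$. Its conditions, however, imply
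$$K^3\lesssim J,\qquad JK\log(JK)=o(N),\tag{1}$$
so that $K=o(N^{1/4})$ and $J=o(N)$. Experiment 6 of that paper shows the rule succeeding with $J>N$, and the relaxation of the growth conditions is left open.

Earlier work does not settle the question. For networks, Lei (2016) bounds the power against an arbitrary partition by isolating one mixed cluster, and Qing (2026) does the same. Jin et al. (2023) instead prove that a particular algorithm does not split true communities. On the null side, Bai and Yin (1988) and Chen and Pan (2012) study matrices with independent entries and diverging aspect ratio. Jiang et al. (2025) treat sample correlation matrices in that regime. Their result covers our null problem when $K=M=1$, the items are identically distributed and $J$ is polynomial in $N$. We know of no matching upper and lower bounds for the under-fitted statistic with growing $K$. The difficulty is that the partition depends on the data and also determines the variances by which the residuals are divided.

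Our contributions are the following.

- We prove a lower bound on the statistic that holds for all under-fitted partitions at once, and construct a model that attains it. A second example shows that binary data behave differently from polytomous data.
- We show that the null conclusion of Qing (2026) holds exactly when $JK^2=o(N^3)$, and give a corrected statistic that has no such limit.
- We deduce the range of growth exponents in which GoF-LCM is consistent, with counterexamples at every point off the closure of that range.

Section 2 describes the model and the question. Section 3 analyzes the statistic and Section 4 the sequential algorithm. Section 5 concludes. All proofs are in the appendices.

## 2. Model and problem

### 2.1. Latent class model

The subjects are partitioned into classes $\mathcal C_1,\dots,\mathcal C_K$ of sizes $N_1,\dots,N_K$. Subject $i$ belongs to class $\ell(i)$, and class $k$ has profile $\theta_k\in[0,M]^J$. The entries of the $N\times J$ response matrix $R$ are independent, with
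$$R_{ij}\sim\mathrm{Binomial}\big(M,\theta_{\ell(i)j}/M\big).$$
A response with mean $x$ has variance $v(x)=x(1-x/M)$. We write $R_i\in\mathbb R^J$ for the responses of subject $i$, $n=N/K$ for the average class size, and $N_{\min},N_{\max}$ for the extreme class sizes.

Limits are taken as $N\to\infty$ with $M$ fixed. "With high probability" means with probability tending to one. An inequality such as $T\le o_P(1)$ concerns the positive part of $T$. The constants $c,C>0$ may change between appearances and depend only on $M$ and the constants in Assumptions 1–3.

### 2.2. Problem statement

A classifier returns a partition into $K_0$ clusters for each candidate $K_0$, and one tests $H_0:K=K_0$ against $H_1:K>K_0$. We call a partition *under-fitted* if it has fewer than $K$ clusters. We ask for which $(N,J,K)$ the statistic separates the true partition from every under-fitted one.

## 3. Test statistic

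### 3.1. Normalized residual matrix

For a set $S$ of subjects, let $\hat\theta_S=|S|^{-1}\sum_{i\in S}R_i$. For a partition $\mathcal P$, define $X=X(\mathcal P)$ by
$$X_{ij}=\frac{R_{ij}-\hat\theta_{Sj}}{\sqrt{v(\hat\theta_{Sj})}},\qquad i\in S\in\mathcal P,$$
with $0/0=0$. The statistic of Qing (2026) is
$$T(\mathcal P)=\frac{\|X(\mathcal P)\|}{\sqrt N}-1-\sqrt{\frac JN},$$
where $\|\cdot\|$ is the spectral norm. Its value at the classifier's output is $T_{K_0}$. The true partition is $\mathcal P^\circ$, and $X^\circ=X(\mathcal P^\circ)$.

We also use a corrected matrix $X'$, obtained by multiplying the rows of each cluster $S$ by $\sqrt{1-1/(M|S|)}$. The resulting statistic $T'$ satisfies $T'\le T$.

The first three assumptions are those of Qing (2026).

**Assumption 1 (Boundedness).** For a constant $\delta\in(0,1/2]$, every $\theta_{kj}$ lies in $[\delta M,(1-\delta)M]$.

**Assumption 2 (Balance).** For a constant $c_0>0$, every class satisfies $c_0n\le N_k\le n/c_0$.

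**Assumption 3 (Separation).** For constants $\zeta,c_1>0$, any two profiles differ by at least $\zeta/2$ on at least $c_1J$ items.

In place of (1) we impose only logarithmic requirements.

**Assumption 4 (Growth).** $J/\log N\to\infty$ and $n/\log(N+J)\to\infty$.

The last assumption is also Qing's. It is used only under the null hypothesis.

**Assumption 5 (Exact recovery).** When $K_0=K$, the classifier returns $\mathcal P^\circ$ with high probability.

**Remark 1.** Assumption 5 can be met whenever Assumptions 1–4 hold. Following Bunea et al. (2020), consider the dissimilarity
$$\max_{l,l'\notin\{i,i'\}}|\langle R_i-R_{i'},R_l-R_{l'}\rangle|.$$
By Hoeffding's inequality it is uniformly $o(J)$ within classes. It is at least $cJ$ between classes, as one sees by taking $l,l'$ to be classmates of $i,i'$. Single linkage therefore recovers $\mathcal P^\circ$, and even reveals $K$. The failures shown below thus belong to the test, and occur in models that are statistically easy.

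### 3.2. Behavior under the null hypothesis

**Theorem 1 (Null behavior).** Let Assumptions 1, 2, 4 and 5 hold.

1. If $J=O(N)$, then $T_K\le o_P(1)$. If $J\le N$, then also $T_K\le O_P(\sqrt{J/N})$.
2. If $J/N\to\infty$, then $T'_K=o_P(1)$ and
$$(1-o(1))\frac{\sqrt{J/N}}{2MN_{\max}}-o_P(1)\le T_K\le(1+o(1))\frac{\sqrt{J/N}}{2MN_{\min}}+o_P(1).$$

Consequently $T'_K\le o_P(1)$ always, whereas $T_K\le o_P(1)$ if and only if $JK^2=o(N^3)$.

The drift comes from the factor $MN_k/(MN_k-1)$ in the exact mean of Pearson's statistic (Haldane, 1940). At the largest setting of Qing's Experiment 6, namely $N=600$, $K=8$, $M=5$ and $J=2000$, the drift is about $0.0024$. This explains why no deterioration was seen there.

### 3.3. Behavior under under-fitting

Define
$$\rho=\max\Big\{\frac1K,\ \frac J{K^2},\ \frac JN\Big\}=\frac{J}{K\min\{J,K,n\}}.$$
Roughly, losing one class puts energy $J/K$ into the scaled residuals, and a classifier can spread that energy over $\min\{J,K,n\}$ directions. The level with which $\rho$ must be compared is $\sqrt{J/N}$, the usual threshold for a spike (Baik et al., 2005; Feldman, 2021).

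**Theorem 2 (Power against every under-fitted partition).** There are constants $c,C_0>0$ with the following property. Let Assumptions 1–4 hold with $K\ge2$, and suppose that $M\ge2$ or $J\ge C_0K$. If $\rho/\sqrt{J/N}\to\infty$, then with high probability every under-fitted $\mathcal P$ satisfies
$$T(\mathcal P)\ge T'(\mathcal P)\ge c\min\{\rho,\sqrt\rho\}.$$

Each term of $\rho$ has its own source. The term $1/K$ comes from overdispersion, which requires $M\ge2$. The term $J/K^2$ comes from the span of the profiles. The term $J/N$ comes from the rows of individual misplaced subjects.

### 3.4. Matching examples

In the first example, one profile is equidistant from all the others. Its subjects are dispersed among the other classes.

**Theorem 3 (A dispersed class).** For every $M\ge1$ and all $J$ and $K\ge2$ satisfying Assumption 4, there is a model satisfying Assumptions 1–3 and a fixed partition $\mathcal P$ into $K-1$ clusters such that, with high probability,
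$$T(\mathcal P)\le T(\mathcal P^\circ)+C\min\{\rho,\sqrt\rho\}.$$
Suppose in addition that $K-1$ is a power of two, $K\to\infty$ and $K^2\log N=o(N)$. Then $\mathcal P$ may instead be the partition that sends each subject to the nearest of $\theta_1,\dots,\theta_{K-1}$, with ties broken at random.

By Theorem 1, $T(\mathcal P^\circ)$ is of smaller order than $\min\{\rho,\sqrt\rho\}$ under the hypothesis of Theorem 2. The rate in Theorem 2 is therefore optimal. So is its hypothesis: if $\rho\le\sqrt{J/N}$, then $J\le N$ and the under-fitted statistic obeys the same bound $O_P(\sqrt{J/N})$ as the null statistic.

In particular, Qing's power conclusion, that the statistic exceeds a positive constant, holds whenever $J\gg\min\{K^2,N\}$. It can fail whenever $J\ll\min\{K^2,N\}$.

The second example shows that binary data do need $J\gtrsim K$. It uses the classical construction of pairwise independent bits from parities. Since $K_0=1$, no classifier is involved.

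**Theorem 4 (Blindness for binary responses).** Let $M=1$, let $K$ be a power of two dividing $N$, let $J<K$, and let Assumption 4 hold. There is a model with $K$ classes, satisfying Assumptions 1–3, in which $T_1\le C\sqrt{J/N}$ with high probability.

Both examples have $\delta=c_1=1/4$, $c_0=1/2$ and $\zeta=M/2$.

## 4. Algorithms

### 4.1. GoF-LCM and its correction

GoF-LCM returns the least $K_0\le K_{\max}$ with $T_{K_0}<\tau_N$, or $K_{\max}$ if there is none. The corrected algorithm uses $T'_{K_0}$ instead. We denote the output by $\hat K$ and assume $2\le K<K_{\max}$. We use the threshold
$$\tau_N=\min\big\{1,\sqrt{J\log N/N}\big\}.\tag{2}$$

**Theorem 5 (Consistency).** Let Assumptions 1–5 hold, let $M\ge2$ or $J\ge C_0K$, and suppose $\rho/\tau_N\to\infty$ for the threshold (2). Then the corrected algorithm satisfies $\mathbb P(\hat K=K)\to1$. If also $JK^2=o(N^3)$, then so does GoF-LCM.

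When $J/N\to\infty$, the conditions on $C_0$ and $\rho$ hold automatically. The corrected algorithm then needs nothing beyond Assumptions 1–5.

### 4.2. Phase diagram of GoF-LCM

For the negative results we allow any threshold $\tau_N=\min\{\tau,L_N\sqrt{J/N}\}$ with $\tau>0$ fixed and $L_N\to\infty$. We call these thresholds *admissible*. They include (2) and every threshold satisfying Condition (Con1) of Qing (2026).

**Theorem 6 (Phase diagram).** Let $K=N^{a+o(1)}$ and $J=N^{b+o(1)}$, where $0\le a<1$ and $b>0$. All models and classifiers below satisfy Assumptions 1–3 and 5.

1. Suppose $b<3-2a$ and $b\notin[1-2a,\min\{1,4a-1\}]$. If $M=1$, suppose also $b>a$. Then GoF-LCM with threshold (2) is consistent for every model and every classifier.
2. For every admissible threshold, $\mathbb P(\hat K=K)\to0$ in each of the following cases:
   - $b>3-2a$, for every model and every classifier;
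   - $1-2a<b<\min\{1,4a-1\}$, for some model and some classifier;
   - $M=1$ and $b<a$, for some model and every classifier, with $N$ and $K$ powers of two.

Apart from boundary lines, the ranges of consistency are therefore as follows.

| Classes | Range under (1) | Exact range, $M=1$ | Exact range, $M\ge2$ |
|---|---|---|---|
| $0\le a<1/3$ | $3a<b<1-a$ | $a<b<3-2a$ | $0<b<3-2a$ |
| $1/3\le a<1/2$ | none | $4a-1<b<3-2a$ | $0<b<1-2a$ or $4a-1<b<3-2a$ |
| $1/2\le a<1$ | none | $1<b<3-2a$ | $1<b<3-2a$ |

For example, take $M\ge2$ and $K=N^{0.4}$. The guarantee holds at $J=N^{0.1}$, fails at $J=N^{0.4}$, holds again at $J=N$, and fails again at $J=N^{2.5}$.

## 5. Conclusion

We have found the worst-case signal of the residual spectral test and the largest number of items for which its centering is valid. Having more items than subjects helps the test, since it then detects every under-fitted partition even with nearly $N$ classes.

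The results have three limits. Theorem 3 concerns guarantees that are uniform over classifiers, as Qing's are, and a classifier that only merges classes may do better. Theorem 6 does not cover thresholds calibrated below the admissible scale, for instance by a Tracy–Widom law. Finally, we have not treated the boundary lines of the diagram or the case $J=O(\log N)$.

## Appendix A. Technical proofs

Put $w_i=R_i-\theta_{\ell(i)}$, and let $W_k$ be the matrix with rows $w_i$, $i\in\mathcal C_k$. Let $\bar\theta_S=|S|^{-1}\sum_{i\in S}\theta_{\ell(i)}$ and $D_\mu=\operatorname{diag}(v(\mu_j)^{-1/2})$. The block of $X$ belonging to a cluster $S$ is $X_S$. Let $\mathcal H$ be the convex hull of the profiles, and let $\mathcal B=[\delta M/2,(1-\delta/2)M]^J$. On $\mathcal B$, the diagonal entries of $D_\mu$ are Lipschitz and lie between positive constants.

A vector $y$ is $\sigma$-subgaussian if $\mathbb Ee^{\langle x,y\rangle}\le e^{\sigma^2\|x\|^2/2}$ for all $x$. We use the lemmas of Appendix B and four known facts.

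- **(F1)** If $y$ is $\sigma$-subgaussian and $B\succeq0$, then $\mathbb P\big(y^\top By>C\sigma^2(\operatorname{tr}B+t\|B\|)\big)\le e^{-t}$ (Hsu et al., 2012).
- **(F2)** If a $p\times q$ matrix $Y$ is $\sigma$-subgaussian as a vector, then $\mathbb P\big(\|Y\|>C\sigma(\sqrt p+\sqrt q+t)\big)\le e^{-t^2}$. This is the net argument of Vershynin (2018, Section 4.4).
- **(F3)** Let an $N\times J$ matrix have independent, uniformly bounded entries of mean zero and variance one, with $J/N$ tending to a limit in $(0,\infty)$. Then its norm is at most $\sqrt N+\sqrt J+o_P(\sqrt N)$ (Bai and Silverstein, 2010, Theorem 5.9).
- **(F4)** Every cluster $S$ and item $j$ satisfy $\sum_{i\in S}X_{ij}^2\le M|S|$. As Qing (2026) observes, this follows from $R_{ij}^2\le MR_{ij}$.

### A.1. Proof of Theorem 1

By Assumption 5 we may work with $\mathcal P^\circ$. Statement 1 follows from Lemma 2(ii) and (iii), on passing to subsequences along which $J/N$ converges.

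For statement 2, condition on the event of Lemma 2(i). The columns of $X'$ are then independent. They are isotropic in the space of vectors that sum to zero on each class, which has dimension $p=N-K\sim N$. By Lemma 2(i) and (F4), Lemma 3 applies and gives $\|X'\|^2=J+(2+o_P(1))\sqrt{NJ}$. Hence $\|X'\|=\sqrt J+(1+o_P(1))\sqrt N$, that is, $T'_K=o_P(1)$.

The block of $X^\circ$ for class $k$ is that of $X'$ multiplied by
$$\sqrt{\frac{MN_k}{MN_k-1}}=1+\frac{1+o(1)}{2MN_k}.$$
The ratio $\|X^\circ\|/\|X'\|$ lies between the smallest and largest of these factors, which gives both bounds. Both drift terms have order $\sqrt{JK^2/N^3}$.

If $JK^2/N^3\ge c$ along a subsequence, then $J/N\ge cn^2\to\infty$ there, and the lower bound applies. The remaining assertions follow by passing to subsequences along which $J/N$ converges in $[0,\infty]$. ∎

### A.2. Proof of Theorem 2

It suffices to prove that, with high probability, all under-fitted partitions satisfy
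$$\|X'\|^2\ge(\sqrt N+\sqrt J)^2+cN\rho.\tag{3}$$
Indeed, $\sqrt{J/N}\le\sqrt\rho$, so (3) gives $T'\ge c\rho/(1+\sqrt\rho)$.

Take $Q=P$ in Lemma 6 if $J\ge C_0K$, and $Q=I$ otherwise. Its rank $r$ is $K$ or $J$, respectively. By (F4), the correction lowers $\|XQ\|_F^2$ by at most $J$ per cluster. Since $\|X'\|^2\ge\|X'Q\|_F^2/r$, Lemma 6 gives
$$\|X'\|^2\ge\lambda_{\min}(X^{\circ\top}X^\circ)+\frac{cnJ}r-\frac{KJ}r.\tag{4}$$
The hypothesis of the theorem says that $\sqrt{NJ}=o(N\rho)$.

**Case 1: $J\le N$.** Here $J=o(N\rho)$, so $N\rho=n\max\{1,J/K\}\le C_0nJ/r$. Also $K\le\sqrt{NJ}$. This is clear if $K\le J$, and otherwise it follows from $N/K=N\rho\ge\sqrt{NJ}$. Hence $KJ/r\le\sqrt{NJ}$. Lemma 2(ii) and (4) now give $\|X'\|^2\ge N+cN\rho-O_P(\sqrt{NJ})$, which implies (3).

**Case 2: $J>N$.** Since $n\to\infty$, we have $r=K$, and (4) gives $\|X'\|^2\ge cnJ/K-J$. Lemma 4 gives $\|X'\|^2\ge(1+c)J$. Average these inequalities, with a small constant weight on the first. This yields
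$$\|X'\|^2\ge J+c(J+nJ/K)\ge J+cN\rho.$$
As $N+2\sqrt{NJ}=o(N\rho)$, (3) follows. ∎

### A.3. Proof of Theorem 3

**Step 1. The model.** Take class sizes $\lfloor n\rfloor$ or $\lceil n\rceil$, and put $g=\min\{K-1,N_K\}$. Then
$$n+J+nJ/g\le CN\rho.\tag{5}$$
Choose $H_1,\dots,H_{K-1}\in\{\pm1\}^J$ such that any two differ in at least $J/4$ places, and such that the matrix with rows $H_1,\dots,H_g$ has squared norm at most $C(g+J)$. Independent random signs have both properties with positive probability, by Hoeffding's inequality and (F2). Set
$$\theta_K=\tfrac M2\mathbf 1,\qquad\theta_k=\tfrac M2\mathbf 1+\tfrac M4H_k\quad(k<K).$$
Assumptions 1–3 hold. Form $\mathcal P$ by distributing $\mathcal C_K$ evenly among $\mathcal C_1,\dots,\mathcal C_g$, so that each receives at most $2N_K/g$ subjects.

By Hoeffding's inequality and (F2), with high probability all class and cluster means lie in $\mathcal B$, and $\|W_k\|^2\le C(n+J)$ for all $k$. Then also $\|X_{\mathcal C_k}\|^2\le C(n+J)$.

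**Step 2. Rows of the receiving classes.** Let $S\supset\mathcal C_k$ be an enlarged cluster, and put $\mu=\hat\theta_S$ and $\nu=\hat\theta_{\mathcal C_k}$. Then $\|\mu-\nu\|_\infty\le C/g$. Put $E=D_\mu D_\nu^{-1}-I$ and $z=D_\mu(\nu-\mu)$. The vectors $R_i-\nu$ sum to zero over $\mathcal C_k$, so the rows of $X(\mathcal P)$ indexed by $\mathcal C_k$ have Gram matrix
$$(I+E)X_{\mathcal C_k}^\top X_{\mathcal C_k}(I+E)+N_kzz^\top.$$
This differs in norm from $X_{\mathcal C_k}^\top X_{\mathcal C_k}$ by at most $C(n+J)/g+CnJ/g^2$. By (5), the total over the $g$ clusters is at most $CN\rho$.

**Step 3. Rows of the dispersed class.** For $i\in\mathcal C_K\cap S$, compare the row $D_\mu(R_i-\mu)$ with
$$Y_i=D_{\theta_k}(R_i-\theta_k)=(3M/16)^{-1/2}\big(w_i-\tfrac M4H_k\big).$$
Since $\|\nu-\theta_k\|^2\le\|W_k\|^2/N_k$, their squared distance is at most
$$C\|\mu-\theta_k\|^2\le C(J/g^2+1+J/n).$$
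These squared distances sum to at most $CN\rho$. The matrix with rows $Y_i$ has squared norm at most $C(n+J)+C(n/g)(g+J)\le CN\rho$.

Steps 2 and 3 give $\|X(\mathcal P)\|^2\le\|X^\circ\|^2+CN\rho$. By (E1) of Lemma 1, each column of $X^\circ$ has squared norm $(1+o(1))N$, so $\|X^\circ\|\ge\sqrt N/2$. Taking square roots proves the first assertion.

**Step 4. Nearest-profile assignment.** Under the additional hypotheses, $g=K-1$. Take the $H_k$ to be the rows of the matrix in Lemma 7. By Hoeffding's inequality, with high probability every subject outside $\mathcal C_K$ is nearest to its own profile.

A subject $i\in\mathcal C_K$ goes to a maximizer of $\langle w_i,H_k\rangle$. The coordinates of $w_i$ are independent and symmetric, and the rows $H_k$ form a group under coordinatewise multiplication. Multiplying $w_i$ by a row therefore preserves its law and translates the scores. So the destinations are independent and uniform.

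Since $N_K/g\gg\log N$, Chernoff's inequality shows that with high probability each class receives at most $2N_K/g$ subjects. The cluster means lie in $\mathcal B$, by (E1) and because $C/g\to0$. Steps 2 and 3 are deterministic given these facts, and apply unchanged. ∎

### A.4. Proof of Theorem 4

Take equal class sizes and $\theta_k=\frac12\mathbf 1+\frac14H_k$, with $H$ from Lemma 7 for $L=K$. Since $J<K$, the columns of $H$ are orthogonal and sum to zero.

Put $\xi_{ij}=2R_{ij}-1$. Then $\xi=A+V$, where $A^\top A=\frac N4I$ and $V$ has independent bounded entries of mean zero and variance $3/4$. For a unit vector $x$,
$$\|\xi x\|^2-N=\big(\|Vx\|^2-\tfrac34N\big)+2\langle Ax,Vx\rangle.$$
The coordinates of $Vx$ are independent and $C$-subgaussian, and $J\le N$. By the inequalities of Bernstein and Hoeffding, the right side is at most $C\sqrt{NJ}$ in absolute value, except with probability $e^{-4J}$. A union bound over a $1/4$-net of size $9^J$ gives $\|\xi^\top\xi-NI\|\le C\sqrt{NJ}$.

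The column means $\bar\xi_j$ have expectation zero, so $\max_j\bar\xi_j^2\le C\log N/N$ with high probability. For $K_0=1$ we have $X_{ij}=(\xi_{ij}-\bar\xi_j)(1-\bar\xi_j^2)^{-1/2}$. Centering does not increase the norm, and so $\|X\|^2\le N+C\sqrt{NJ}$. ∎

### A.5. Proof of Theorem 5

The condition $\rho/\tau_N\to\infty$ implies $\rho/\sqrt{J/N}\to\infty$. For $J\le N$ this is because $\tau_N\ge\sqrt{J/N}$. For $J>N$ it is because $\tau_N=1$ and $\rho/\sqrt{J/N}\ge\sqrt\rho$.

Since $\tau_N\le1$, we also have $\min\{\rho,\sqrt\rho\}/\tau_N\to\infty$. By Theorem 2, with high probability neither algorithm stops before $K$.

At $K_0=K$ we apply Theorem 1. We use the bound $o_P(1)$ when $\tau_N=1$, and the bound $O_P(\sqrt{J/N})$ otherwise. ∎

### A.6. Proof of Theorem 6

Assumption 4 holds automatically, and
$$\frac{\rho}{\sqrt{J/N}}=N^{\frac12\max\{1-2a-b,\ b-4a+1,\ b-1\}+o(1)}.$$
In statement 1 the exponent is positive, so Theorem 5 applies.

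If $b>3-2a$, then $T_K\to\infty$ in probability by Theorem 1, and the algorithm does not stop at $K$.

If $1-2a<b<\min\{1,4a-1\}$, the exponent is negative and $J=o(N)$. Use the model of Theorem 3. Let the classifier return the partition of that theorem at $K_0=K-1$, and that of Remark 1 at $K_0=K$. Theorems 1 and 3 give $T_{K-1}\le O_P(\sqrt{J/N})$, so $\hat K\le K-1$ with high probability.

If $M=1$ and $b<a$, Theorem 4 gives $\hat K=1$ with high probability. ∎

## Appendix B. Technical lemmas

Let $P$ be a fixed orthogonal projection of rank $\min\{J,K\}$ whose range contains every profile. Define
$$\psi(x,y)=\frac{(x-y)^2}2-\frac{x+y}2+\frac{xy}M.$$
Its average over pairs measures overdispersion:
$$\Psi_{Sj}:=\frac1{|S|^2}\sum_{i,i'\in S}\psi(R_{ij},R_{i'j})=\frac1{|S|}\sum_{i\in S}(R_{ij}-\hat\theta_{Sj})^2-v(\hat\theta_{Sj}).$$
Put $\gamma=v'/\sqrt v$ and
$$f(x;\theta,\mu)=z^2-\gamma(\theta)z-1,\qquad z=\frac{x-\mu}{\sqrt{v(\mu)}},$$
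with $z=0$ if $v(\mu)=0$. Assumptions 1, 2 and 4 are in force in Lemmas 1, 2 and 4–6. Assumption 3 is also used in Lemmas 4 and 6.

**Lemma 1 (A regularity event).** There is a sequence $\epsilon_N\to0$, with $\epsilon_N\ge n^{-1/2}$, such that with high probability the following hold for all $k,j$, all nonempty $S$, all $i\ne i'$ and all $\mu\in\mathcal H$.

- **(E1)** $|\hat\theta_{\mathcal C_kj}-\theta_{kj}|\le\epsilon_N$ and $|\Psi_{\mathcal C_kj}|\le\epsilon_N$.
- **(E2)** $\|\hat\theta_S-\bar\theta_S\|\le(M|S|^{-1/2}+\epsilon_N)\sqrt J$.
- **(E3)** $\|PD_\mu w_i\|\le C\sqrt K+\epsilon_N\sqrt J$.
- **(E4)** $\big|\sum_j\psi(R_{ij},R_{i'j})/v(\mu_j)-\frac{M-1}{2M}\|D_\mu(\theta_{\ell(i)}-\theta_{\ell(i')})\|^2\big|\le\epsilon_NJ$.
- **(E5)** $\sum_jf(R_{ij};\theta_{\ell(i)j},\mu_j)\ge8M^{-2}\|\theta_{\ell(i)}-\mu\|^2-\epsilon_NJ$.

**Lemma 2 (The null residual matrix).** Let $\mathcal E$ be the event that the first inequality of (E1) holds for all $k,j$. Let $\Pi_k=I-\mathbf 1\mathbf 1^\top/N_k$.

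(i) Given $\mathcal E$, the columns of $X^\circ$ are independent and $C$-subgaussian. Each column $y$ has block-diagonal covariance with blocks $\frac{MN_k}{MN_k-1}\Pi_k$, and $\operatorname{Var}(y^\top Ay)\le C\|A\|_F^2$ for every symmetric $A$.

(ii) If $J\le N$, all eigenvalues of $X^{\circ\top}X^\circ$ lie within $O_P(\sqrt{NJ})$ of $[N-K,N]$.

(iii) If $J/N$ tends to a limit in $(0,\infty)$, then $\|X^\circ\|\le\sqrt N+\sqrt J+o_P(\sqrt N)$.

**Lemma 3 (The edge for a diverging aspect ratio).** Let $y_1,\dots,y_J\in\mathbb R^p$ be independent and $C$-subgaussian, with covariance $I$ and $\|y_j\|^2\le Cp$. Suppose $\operatorname{Var}(y_j^\top Ay_j)\le C\|A\|_F^2$ for every symmetric $A$. If $p\to\infty$ and $J/p\to\infty$, then
$$\lambda_{\max}\Big(\sum_jy_jy_j^\top\Big)=J+(2+o_P(1))\sqrt{pJ}.$$

**Lemma 4 (Rows of misplaced subjects).** With high probability, every under-fitted partition satisfies $\|X'\|^2\ge(1+c)J$.

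For the next lemma, label each cluster by a class that is most frequent in it. A subject is *misplaced* if its class is not the label of its cluster. Let $m_S$ count the misplaced subjects in $S$, and put $m=\sum_Sm_S$. A cluster $S$ and a class $k$ are *matched* if $S$ is the only cluster labeled $k$ and $d_S:=|S\triangle\mathcal C_k|\le\delta N_k/8$.

**Lemma 5 (Counting).** Every under-fitted partition satisfies $m\ge N_{\min}$ and $\sum_{S\text{ matched}}d_S\le2m$. There are at most $Cm/n$ unmatched classes and at most $Cm/n$ unmatched clusters. The unmatched clusters contain at most $Cm$ subjects.

**Lemma 6 (Gain in residual energy).** There is a constant $C_0\ge1$ with the following property. Suppose that $Q=I$ and $M\ge2$, or that $Q=P$ and $J\ge C_0K$. Then with high probability every under-fitted partition satisfies
$$\|XQ\|_F^2\ge\|X^\circ Q\|_F^2+cnJ.$$

**Lemma 7 (A parity design).** Let $L=2^d\ge2$ and $J>8\log L$. There is $H\in\{\pm1\}^{L\times J}$ whose columns are nontrivial characters of $\mathbb F_2^d$, each used at most $\lceil J/(L-1)\rceil$ times, and any two of whose rows differ in at least $J/4$ places. It satisfies $\|H\|^2\le L+2J$.

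### B.1. Proof of Lemma 1

**Step 1. Class and cluster means.** Apply Hoeffding's inequality to the class averages of $R_{ij}$ and $R_{ij}^2$. This gives (E1) with error $C\sqrt{\log(N+J)/n}$. The same inequality gives $\max_{i\ne i'}|\langle w_i,w_{i'}\rangle|\le C\sqrt{J\log N}$. Expanding the square,
$$\|\hat\theta_S-\bar\theta_S\|^2\le M^2J/|S|+C\sqrt{J\log N}$$
for every $S$, which gives (E2).

**Step 2. Two expectations.** For independent responses $x,y$ with means $\theta,\theta'$, direct calculation gives
$$\mathbb E\psi(x,y)=\frac{M-1}{2M}(\theta-\theta')^2.$$
Next put $t=(\theta-\mu)/\sqrt{v(\mu)}$. Expanding the quadratic $v$ about $\mu$ gives $\mathbb Ez=t$ and $\mathbb Ez^2=1+\gamma(\mu)t+(1-1/M)t^2$. Since $\gamma'=-\frac12v^{-3/2}$ and $v\le M/4$,
$$\mathbb Ef(x;\theta,\mu)\ge(\gamma(\mu)-\gamma(\theta))\,t\ge8M^{-2}(\theta-\mu)^2.$$

**Step 3. Uniformity in $\mu$.** We use Maurey's sampling argument. Let $q=\lceil\sqrt{J/\log N}\rceil$, and draw $q$ profiles independently with the convex weights of $\mu$. Their average has mean squared distance at most $M^2J/q$ from $\mu$. So the at most $N^q$ possible averages form an $M\sqrt{J/q}$-net of $\mathcal H$.

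Put $u=(q+3)\log N=o(J)$. At a fixed net point and for fixed $i,i'$, the following hold except with probability $Ce^{-u}$. By Hoeffding's inequality, the sums in (E4) and (E5) are within $C\sqrt{Ju}$ of their means. By (F1), $\|PD_\mu w_i\|^2\le C(K+u)$. Take a union bound.

Moving $\mu$ to the net changes the two sums by at most $CJ/\sqrt q$, and the norm by at most $C\sqrt{J/q}$. This proves (E3)–(E5). ∎

### B.2. Proof of Lemma 2

**Part (i).** The block of $X^\circ$ for class $k$ and item $j$ is $y=D\Pi_kw$. Here $D=v(\hat\theta)^{-1/2}$, $\hat\theta$ is the block mean, and $w$ has independent, centered, bounded entries.

The event $\mathcal E$ restricts each block mean separately, so the blocks remain independent. Each restriction has probability at least $1/2$. Conditioning therefore at most doubles the expectation of a nonnegative function of one block.

The coordinates of $y$ are exchangeable and sum to zero, so $y$ is centered. Since $|\langle x,y\rangle|\le C|\langle\Pi_kx,w\rangle|$, it is $C$-subgaussian. Given $\hat\theta$, each response is hypergeometric with variance $v(\hat\theta)M(N_k-1)/(MN_k-1)$. Exchangeability and the zero sum then give the stated covariance.

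For one block put $U=w^\top\Pi_kA\Pi_kw$ and $D_*=v(\theta_{kj})^{-1/2}$. Unconditionally,
$$\operatorname{Var}U\le C\|A\|_F^2,\qquad|\mathbb EU|\le C\sqrt n\,\|A\|_F,\qquad\mathbb E(\hat\theta-\theta_{kj})^2\le C/n.$$
On the restriction,
$$|y^\top Ay-D_*^2\,\mathbb EU|\le C|U-\mathbb EU|+C|\hat\theta-\theta_{kj}|\,|\mathbb EU|.$$
This proves the variance bound for one block. For a whole column with blocks $y_1,\dots,y_K$, the terms $y_k^\top A_{kl}y_l$, $k\le l$, are uncorrelated. Each has variance at most $C\|A_{kl}\|_F^2$.

**Part (ii).** Condition on $\mathcal E$. Each diagonal entry of $X^{\circ\top}X^\circ$ has mean in $[N-K,N]$ and variance at most $CN$. The largest deviation is therefore $O_P(\sqrt{NJ})$.

Split the columns at random into submatrices $Y_1,Y_2$ by fair coin tosses. The off-diagonal part of $X^{\circ\top}X^\circ$ is four times the average, over splits, of $Y_1^\top Y_2$ padded with zeros. Given $Y_2$, let $O$ be an orthonormal basis of its column space. Then $\|Y_1^\top Y_2\|\le\|Y_1^\top O\|\,\|Y_2\|$. By (F2), the expectation of this product is at most $C\sqrt J(\sqrt N+\sqrt J)\le C\sqrt{NJ}$.

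**Part (iii).** The matrix with blocks $D_*\Pi_kw$ is a projection of a matrix to which (F3) applies. Given $\mathcal E$, the differences $(D-D_*)\Pi_kw$ are independent, centered by exchangeability, and $C\epsilon_N$-subgaussian. By (F2), they form a matrix of norm $o_P(\sqrt N)$. ∎

### B.3. Proof of Lemma 3

The upper bound uses the barrier method of Batson et al. (2012) and Srivastava and Vershynin (2013), with the regularity shifts of Chafaï and Tikhomirov (2018). Put $\phi=\sqrt{p/J}\to0$, $\varepsilon=p^{-1/3}$ and $A_j=\sum_{l\le j}y_ly_l^\top$.

**Step 1. The barrier.** We construct $u_j>\lambda_{\max}(A_j)$ such that $G=(u_j-A_j)^{-1}$ satisfies $\operatorname{tr}G\le\phi$ and $\|G\|_F\le\varepsilon\phi$. Start with $u_0=p/\phi=\sqrt{pJ}$. Given $G$ and the next vector $y$, put
$$q=\frac{y^\top G^2y}{\operatorname{tr}G^2},\qquad x=y^\top Gy+\varepsilon\phi q.$$
If $x>1/2$, abandon the construction and set this and all later shifts to zero. Otherwise raise the barrier by $s=q/(1-x)$ and add $yy^\top$.

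The barrier stays above the spectrum because $y^\top Gy<1$. By the Sherman–Morrison formula, the new trace is at most
$$\operatorname{tr}G-\frac{s\operatorname{tr}G^2}{1+s\varepsilon\phi}+\frac{y^\top G^2y}{1-y^\top Gy}=\operatorname{tr}G.$$
Then raise the barrier by the least amount that restores the Frobenius bound. During such a move the trace falls at rate at least $\varepsilon^2\phi^2$. The trace starts at $\phi$, stays positive and never rises from one step to the next. So these extra moves total at most $1/(\varepsilon^2\phi)=o(\sqrt{pJ})$.

**Step 2. The size of the shifts.** Condition on the past. We have $x=y^\top By$, where $B\succeq0$, $\operatorname{tr}B\le(1+\varepsilon)\phi$ and $\|B\|_F\le2\varepsilon\phi$. By (F1), $\mathbb Ex^4\le C\phi^4$ and
$$\mathbb P(x>1/2)\le e^{-c/(\varepsilon\phi)}\le e^{-cJ^{1/3}}.$$
With high probability the construction is therefore never abandoned.

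Also $\mathbb Eq=1$, $\operatorname{Var}q\le C$ and $\operatorname{Var}x\le C\varepsilon^2\phi^2$. Hence
$$\mathbb Es\le\mathbb E\,q(1+x+2x^2)\le1+\phi+C\varepsilon\phi+C\phi^2,\qquad\mathbb Es^2\le C.$$
By Chebyshev's inequality for martingales, the shifts $s$ sum to at most $J+(1+o(1))J\phi+O_P(\sqrt J)$. Thus $u_J\le J+(2+o_P(1))\sqrt{pJ}$.

**Step 3. The lower bound.** Put $\alpha=(pJ)^{-1/2}$ and $Y=\alpha(A_J-JI)$, and fix $z$ with $\operatorname{Im}z>0$. Now let
$$G=(Y-z)^{-1},\qquad G_j=(Y-\alpha y_jy_j^\top-z)^{-1},\qquad q_j=y_j^\top G_jy_j=O(p).$$
The matrix $G_j$ is independent of $y_j$. Since $\alpha p=\phi$, the Sherman–Morrison formula gives
$$y_j^\top Gy_j=q_j-\alpha q_j^2+O(\alpha^2p^3),\qquad\operatorname{tr}G=\operatorname{tr}G_j-\alpha y_j^\top G_j^2y_j+O(\phi^2).$$
By the Efron–Stein inequality, $\operatorname{Var}(\operatorname{tr}G)\le CJ(\alpha^2p+\phi^4)=o(p^2)$.

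Put $\mathfrak m=\mathbb E\operatorname{tr}G/p$. Then $\mathbb Eq_j=p\mathfrak m+O(\phi)$ and $\mathbb Eq_j^2=p^2(\mathfrak m^2+o(1))$, uniformly in $j$. Take expectations in the identity
$$p+z\operatorname{tr}G=\alpha\sum_j(y_j^\top Gy_j-\operatorname{tr}G).$$
This gives $1+z\mathfrak m+\mathfrak m^2=o(1)$. Hence the spectral distribution of $Y$ converges in probability to the semicircle law on $[-2,2]$, and $\lambda_{\max}(Y)\ge2-o_P(1)$. ∎

### B.4. Proof of Lemma 4

Work on the event of Lemma 1. Let $\Delta\ge c\sqrt J$ be the least distance between profiles.

**Step 1. A class that no large cluster represents.** Call a cluster large if it has at least $\sqrt n$ members, and suppose $t$ clusters are not large. There are at most $K-1-t$ large clusters. For each of them, $\bar\theta_S$ is at distance less than $\Delta/2$ from at most one profile. So at least $t+1$ profiles are at distance at least $\Delta/2$ from all these means.

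The small clusters hold at most $t\sqrt n$ subjects. One of the $t+1$ classes, say $k$, therefore has at most $\sqrt n$ members in small clusters. Let $U$ be the set of its other members, so that $|U|\ge N_k/2$.

**Step 2. The rows of that class.** For $\theta,\bar\mu\in[\delta M,(1-\delta)M]$ and $\hat\mu\in[0,M]$,
$$f(x;\theta,\hat\mu)\ge f(x;\theta,\bar\mu)-C|\hat\mu-\bar\mu|.$$
If $|\hat\mu-\bar\mu|\le\delta M/2$, this is a Lipschitz bound. Otherwise it holds because $f\ge-1-\gamma(\theta)^2/4$ everywhere and $f(x;\theta,\bar\mu)\le C$.

Let $X_i$ be row $i$ of $X$, and put $\Gamma=(\gamma(\theta_{kj}))_j$. By (E2), (E5) and the Cauchy–Schwarz inequality, every $i\in U$ satisfies
$$\|X_i\|^2-\langle\Gamma,X_i\rangle\ge J+2\Delta^2/M^2-o(J)\ge(1+c)J.$$
Let $\lambda$ be the norm of the submatrix with rows in $U$. Then $\|X_i\|\le\lambda$ and $\|\sum_{i\in U}X_i\|\le\lambda\sqrt{|U|}$. Averaging over $U$ gives
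$$\lambda^2+C\lambda\sqrt{J/n}\ge(1+c)J,$$
and hence $\lambda^2\ge(1+c/2)J$. The correction multiplies these rows by $1-o(1)$. ∎

### B.5. Proof of Lemma 5

Suppose $u_0$ classes label no cluster and $u_2$ classes label at least two. Then $K-1\ge K-u_0+u_2$, so $u_0\ge u_2+1$. All members of those $u_0$ classes are misplaced, which gives $m\ge u_0N_{\min}$.

If $S$ is the only cluster labeled $k$, every member of $S\triangle\mathcal C_k$ is misplaced. A subject lies in at most two such sets, so their sizes sum to at most $2m$. At most $16m/(\delta N_{\min})$ of these pairs therefore fail to be matched. The number of unmatched classes is thus at most $2u_0+16m/(\delta N_{\min})\le Cm/n$.

There are fewer unmatched clusters than unmatched classes. Each member of an unmatched cluster is misplaced or belongs to an unmatched class, so there are at most $Cm$ such subjects. ∎

### B.6. Proof of Lemma 6

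The gain is only of order $nJ$, so we cannot afford an error $o(J)$ for each of the $N$ subjects. We compare with the true partition and make every error proportional to $m$.

Work on the event of Lemma 1, and use the following notation in the two cases.

| | $F(S)$ | $h_\mu(i,i')$ | $\eta$ |
|---|---|---|---|
| $Q=I$ | $\lVert X_S\rVert_F^2-\lvert S\rvert J$ | $\sum_j\psi(R_{ij},R_{i'j})/v(\mu_j)$ | $\epsilon_N$ |
| $Q=P$ | $\lVert X_SP\rVert_F^2$ | $\frac12\lVert PD_\mu(R_i-R_{i'})\rVert^2$ | $\epsilon_N+\sqrt{K/J}$ |

We may assume $\eta\le1$, and no constant below depends on $C_0$. Put
$$F_\mu(S)=\frac1{|S|}\sum_{i,i'\in S}h_\mu(i,i').$$
This equals $|S|\sum_j\Psi_{Sj}/v(\mu_j)$ when $Q=I$, and $\sum_{i\in S}\|PD_\mu(R_i-\hat\theta_S)\|^2$ when $Q=P$. In both cases $F(S)=F_{\hat\theta_S}(S)$ whenever $\hat\theta_S\in\mathcal B$. We must show that $\sum_SF(S)-\sum_kF(\mathcal C_k)\ge cnJ$.

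**Step 1. Single pairs.** For $\mu,\nu\in\mathcal B$ we have $|h_\mu|\le CJ$ and $|h_\mu-h_\nu|\le C\sqrt J\|\mu-\nu\|$. For $\mu\in\mathcal H$ and $i\ne i'$, we claim that
$$|h_\mu(i,i')|\le C\eta J\ \text{ if }\ell(i)=\ell(i'),\qquad h_\mu(i,i')\ge cJ-C\eta J\ \text{ otherwise}.\tag{6}$$
For $Q=I$ this follows from (E4), Assumption 3 and $M\ge2$. For $Q=P$ it follows from (E3). Indeed, a difference $e$ of two distinct profiles lies in the range of $P$, so
$$\|PD_\mu e\|\ge\frac{\langle e,D_\mu e\rangle}{\|e\|}\ge\frac{2\|e\|}{\sqrt M}\ge c\sqrt J.$$
By the Lipschitz bound, (6) extends to all $\mu\in\mathcal B$ within $C\eta\sqrt J$ of $\mathcal H$. For such $\mu$, since $\eta n\ge1$,
$$|F_\mu(\mathcal C_k)|\le C\eta nJ.\tag{7}$$
By (E1), this includes $\mu=\hat\theta_{\mathcal C_k}$.

Each member of a cluster $S$ has at least $m_S$ partners of other classes in $S$. So $S$ contains at least $|S|m_S$ ordered pairs of the second kind in (6).

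**Step 2. Unmatched clusters.** Here $\hat\theta_S$ may lie near the boundary. Put $\lambda_j=v(\hat\theta_{Sj})/v(\bar\theta_{Sj})$, so that
$$|\sqrt{\lambda_j}-1|\le|\lambda_j-1|\le C|\hat\theta_{Sj}-\bar\theta_{Sj}|.$$
For $Q=I$,
$$F(S)-F_{\bar\theta_S}(S)=\sum_j(1-\lambda_j)\Big(\sum_{i\in S}X_{ij}^2-|S|\Big).$$
For $Q=P$, we have $F_{\bar\theta_S}(S)=\|X_S\operatorname{diag}(\sqrt{\lambda_j})P\|_F^2$. Both identities remain true when some $v(\hat\theta_{Sj})$ vanish. In either case (F4) and the Cauchy–Schwarz inequality give
$$|F(S)-F_{\bar\theta_S}(S)|\le C|S|\sqrt J\,\|\hat\theta_S-\bar\theta_S\|.$$
Apply (E2), and apply (6) with $\mu=\bar\theta_S$. The diagonal pairs contribute at most $CJ$ in absolute value. Since $1\le\sqrt{|S|}\le\eta(|S|+n)$, we obtain
$$F(S)\ge cJm_S-C\eta J(|S|+n).\tag{8}$$

**Step 3. Matched clusters.** Let $S$ be matched to $k$, and put $\mu=\hat\theta_S$ and $\nu=\hat\theta_{\mathcal C_k}$. Then
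$$\|\mu-\nu\|_\infty\le Md_S/|S|\le2Md_S/N_k\le\delta M/4.$$
By (E1) and (E2), both vectors lie in $\mathcal B$ and within $C\eta\sqrt J$ of $\mathcal H$.

We first change the normalization. We claim that
$$|F_\mu(\mathcal C_k)-F(\mathcal C_k)|\le C\sqrt\eta\,Jd_S.\tag{9}$$
For $Q=I$, the left side is at most $CN_k\sum_j|\Psi_{\mathcal C_kj}|\,|\mu_j-\nu_j|$, and (E1) applies. For $Q=P$, each pair in $\mathcal C_k$ satisfies $\sqrt{h_\mu}+\sqrt{h_\nu}\le C\sqrt{\eta J}$ by (6), and
$$|\sqrt{h_\mu}-\sqrt{h_\nu}|\le C\|\mu-\nu\|\le C\sqrt J\,d_S/n.$$
Multiplying these bounds and summing proves (9).

We next change the set. The symmetric difference of $S\times S$ and $\mathcal C_k\times\mathcal C_k$ has at most $Cnd_S$ pairs, of which $d_S$ are diagonal. Every removed pair lies within one class. Every pair of $S$ with two different classes is an added pair. So (6) gives
$$|S|F(S)\ge N_kF_\mu(\mathcal C_k)+cJ|S|m_S-C\eta Jnd_S.$$
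Divide by $|S|$, and use $|N_k/|S|-1|\le Cd_S/n$ together with (7) and (9). This gives
$$F(S)\ge F(\mathcal C_k)+cJm_S-C\sqrt\eta\,Jd_S.\tag{10}$$

**Step 4. Summation.** Add (8) and (10) over the clusters, and apply (7) to the unmatched classes. By Lemma 5,
$$\sum_SF(S)-\sum_kF(\mathcal C_k)\ge(c-C\sqrt\eta)Jm.$$
For $C_0$ and $N$ large, $C\sqrt\eta\le c/2$. Since $m\ge N_{\min}\ge c_0n$, the lemma follows. ∎

### B.7. Proof of Lemma 7

Two distinct points of $\mathbb F_2^d$ are separated by exactly $L/2$ of the $L-1$ nontrivial characters.

If $J<L$, sample $J$ of these characters without replacement. By Hoeffding's inequality, a given nonzero difference is separated fewer than $J/4$ times with probability at most $e^{-J/8}<1/L$. So some sample works for all differences.

If $J\ge L$, use all the characters as evenly as possible. Any two rows then differ in at least $\lfloor J/(L-1)\rfloor L/2\ge J/4$ places.

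Distinct characters are orthogonal, so $\|H\|^2\le L\lceil J/(L-1)\rceil\le L+2J$. ∎
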